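\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dimH}{\dim_{\rm H}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ARp}{{\sf AR}$p$}
\newcommand{\inbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}
\newcommand{\lthm}[2]{\inbox{\begin{theorem}\label{#1}\rm #2\end{theorem}}}

\title{Persistently slow examples for adaptive regularization methods
obey an exact dimension formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive regularization of degree $p\ge2$ finds an $\epsilon$-approximate critical
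point of order $q\in\{1,2\}$ within $\calO(\epsilon^{-(p+1)/(p+1-q)})$ evaluations.
It was shown in \cite{Toin24} that, for $p=2$ and a given $\epsilon$, the functions
attaining this bound are not isolated. This paper asks how many linear perturbations
$f(x)-a^Tx$ of a single function on $\R^n$ can remain slow as $\epsilon$ tends to
zero. For $0<b\le\min[n,p+1]$, the vectors $a$ for which a bounded run has a
complexity exponent of at least $b/(p+1-q)$ form a set of Hausdorff dimension at most
$n-\lceil b\rceil+(\lceil b\rceil-b)/p$, and this value is attained. The dimension
thus jumps at integer values of $b$, and the worst-case exponent has codimension $p+1$.
\end{abstract}

{\small\textbf{Keywords:} evaluation complexity, adaptive regularization, linear
perturbations, Hausdorff dimension, Morse--Sard theory.}

\section{Introduction}

Adaptive regularization methods compute their steps by minimizing a Taylor model
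augmented by a power of the step length. They were developed for quadratic models in
\cite{Grie81,NestPoly06,CGT11} and for models of degree $p$ in \cite{BGMST17}, and
their theory is collected in \cite{CGT22}. For $p\ge2$ and $q\in\{1,2\}$, they reach an
$\epsilon$-approximate critical point of order $q$ in
$\calO(\epsilon^{-(p+1)/(p+1-q)})$ evaluations, and this exponent cannot be reduced
\cite{CGT10,CDHS20,CGT22}. Toint \cite{Toin24} showed, for $p=2$, that the univariate
examples proving this remain slow when their data are perturbed. His functions are
however built for one value of $\epsilon$, and the room for perturbation closes as
$\epsilon$ decreases. For a function independent of $\epsilon$, the bound improves
from $\calO(\cdot)$ to $o(\cdot)$, with the same exponent \cite{GST24}.

These two viewpoints, which are contrasted at the end of \cite{Toin24}, suggest a
question: \emph{how many perturbations of one function can remain slow as $\epsilon$
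tends to zero?} We consider the linear perturbations, or \emph{tilts},
$f_a(x)=f(x)-a^Tx$ with $a\in\R^n$. By Sard's theorem, almost every tilt has only
nondegenerate critical points (see \cite{DIL16} for this line of argument in
optimization). Lebesgue measure is therefore too coarse, and we use Hausdorff
dimension. We prove that the largest possible dimension of the set of tilts for which
the iterates are bounded and the complexity exponent is at least $b/(p+1-q)$ is
\begin{equation}\label{dim}
d(b)=n-\lceil b\rceil+\frac{\lceil b\rceil-b}{p}
\qquad\big(0<b\le\min[n,p+1]\big).
\end{equation}

The closest work on complexity under perturbation appears to be that of Cortild and
Cartis \cite{CortCart26}, who bound the expected cost of several methods, including
cubic regularization, when a random convex quadratic is added to a convex or radially
monotone function. It does not address the size of the exceptional set. In geometry,
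the expression (\ref{dim}) has a counterpart in the extension of the
Dubovitski\u{\i}--Federer theorems by Haj{\l}asz, Korobkov and Kristensen \cite{HKK17}
(see also \cite{FKR17}), where it bounds the dimension of the set of values of a $C^p$
map whose fibre contains a $b$-dimensional set of points of corank at least
$\lceil b\rceil$. That result concerns Hausdorff measures of exact fibres. Iteration
counts depend instead on covering numbers of approximate fibres, for which we derive an
estimate using tools of Vitushkin and Yomdin \cite{FrieYomd13,Yomd83}. Most of our
effort goes into showing that the algorithm actually attains (\ref{dim}). This uses a
folded path in the tradition of Whitney's example \cite{Whit35} and of generalized von
Koch curves \cite{Asso83}, an idea applied to subgradient methods in \cite{Rios20}. We
combine it with local functions that erase the errors in the iterates and make the
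algorithm read off the successive digits of $a$.

Section~\ref{context-s} describes the algorithm and the classical results we need. The
upper bound is derived in Section~\ref{upper-s}, the matching example is built in
Section~\ref{example-s}, and Section~\ref{disc-s} discusses the outcome.

\section{The context}\label{context-s}

Fix $p\ge2$ and let $\calF_n$ be the class of $p$ times continuously differentiable
functions from $\R^n$ to $\R$ whose $p$-th derivative is globally Lipschitz. This class
is invariant under tilts. Let $T_{f,j}(x,s)$ be the Taylor polynomial of degree $j$ of
$f$ at $x$. As in \cite{CGT22,Toin24}, we set
$\phi_{f,j}(x)=f(x)-\min_{\|s\|\le1}T_{f,j}(x,s)$ and call $x$ an
$\epsilon$-approximate critical point of order $q$ if $\phi_{f,j}(x)\le\epsilon/j$ for
$1\le j\le q$. With $\lambda_f^-(x)=\max[0,-\lambda_{\min}(\nabla^2f(x))]$, we have
\begin{equation}\label{phi}
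\phi_{f,1}(x)=\|\nabla f(x)\|,\qquad
\tfrac12\lambda_f^-(x)\le\phi_{f,2}(x)\le\|\nabla f(x)\|+\tfrac12\lambda_f^-(x).
\end{equation}
Since $\epsilon$ will vary, we state the algorithm without its accuracy test.

\inbox{\textbf{Algorithm 2.1: \ARp\ with exact steps}
\begin{description}
\item[Step 0.] Choose $x_0$, $\sigma_0\ge\sigma_{\min}>0$, $0<\eta_1\le\eta_2<1$ and
$0<\gamma_1<1<\gamma_2<\gamma_3$. Set $k=0$.
\item[Step 1.] Let $s_k$ be a global minimizer of
$m_k(s)=T_{f,p}(x_k,s)+\frac{\sigma_k}{(p+1)!}\|s\|^{p+1}$. Stop if $s_k=0$.
\item[Step 2.] Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[f(x_k)-T_{f,p}(x_k,s_k)]$. If
$\rho_k\ge\eta_1$, the iteration is \emph{successful} and $x_{k+1}=x_k+s_k$. If not,
$x_{k+1}=x_k$.
\item[Step 3.] Pick $\sigma_{k+1}$ in $[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]$
if $\rho_k\ge\eta_2$, in $[\sigma_k,\gamma_2\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and
in $[\gamma_2\sigma_k,\gamma_3\sigma_k]$ otherwise. Increase $k$ and return to Step~1.
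\end{description}}

A \emph{run} is any sequence $\{x_k\}$ so generated. If $k_q(\epsilon)$ is the index of
its first $\epsilon$-approximate critical point of order $q$, we define its
\emph{slowness} of order $q$ as
\[
(p+1-q)\,\limsup_{\epsilon\to0}\frac{\log k_q(\epsilon)}{\log(1/\epsilon)} .
\]
Our object of study is, for $b>0$, the set
\[
\calS_q(f,b)=\{a\in\R^n\mid\text{some bounded run on $f_a$ has slowness of order $q$ at least $b$}\}.
\]
In this definition, the starting point and the parameters may depend on $a$.

The standard analysis \cite{BGMST17,CGT22} shows that, for every run on a function
$f\in\calF_n$, the sequence $\{\sigma_k\}$ is bounded and there is a $\kappa\ge1$ such
that
\begin{equation}\label{succ}
k\le\kappa\,\big(1+|\{i<k\mid i\text{ is successful}\}|\big)
\end{equation}
for all $k$ and, for successful $k$,
\begin{equation}\label{std}
f(x_k)-f(x_{k+1})\ge\frac{\|s_k\|^{p+1}}{\kappa},\quad
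\|\nabla f(x_{k+1})\|\le(\kappa\|s_k\|)^p,\quad
\lambda^-_f(x_{k+1})\le(\kappa\|s_k\|)^{p-1}.
\end{equation}
(The last two bounds follow from $\nabla m_k(s_k)=0$, $\nabla^2m_k(s_k)\succeq0$ and
Taylor's theorem.) For $\epsilon\le1$, (\ref{phi}) and (\ref{std}) show that a
successful step with $\kappa\|s_k\|\le(\epsilon/3)^{1/(p+1-q)}$ ends at an
$\epsilon$-approximate critical point of order $q$. Hence, by (\ref{succ}), the slowness
is at most $\beta>0$ whenever
\begin{equation}\label{count}
|\{k\text{ successful}\mid\kappa\|s_k\|>r\}|=\calO(r^{-\beta})\quad\text{as }r\to0 .
\end{equation}
For a bounded run, the first part of (\ref{std}) gives (\ref{count}) with $\beta=p+1$,
which is the usual worst-case bound.

We also use three classical results.
\begin{description}
\item[(M)] The number of connected components of a subset of $\R^n$ defined by
non-strict polynomial inequalities is bounded in terms of $n$ and of the number and
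degrees of the polynomials \cite{Miln64}.
\item[(Y)] Let $P$ be a polynomial of degree at most $p$ on $\R^n$. Its values at the
points of a ball of radius $r$ where $\|\nabla P\|\le\gamma$ are covered by a number of
intervals of length $\gamma r$ that depends only on $n$ and $p$ (\cite{Yomd83}; see also
\cite[Theorem~3.2]{HKK17}).
\item[(W)] If $E\subset\R^n$ is compact and $W:E\to\R$ satisfies
$|W(z)-W(z')|\le C\|z-z'\|^{p+1}$, then $W$ extends to a bounded function in $\calF_n$.
This is Whitney's extension theorem with zero prescribed derivatives
\cite[Chapter~VI, Theorem~4]{Stei70}.
\end{description}
For the basic properties of the Hausdorff dimension $\dimH$, see \cite{Falc03}.

\section{The upper bound}\label{upper-s}

Let $f\in\calF_n$. We first bound the slowness by the size of the set where the gradient
is small, and then show that this set is large for few tilts only.

Fix integers $R\ge1$ and $K\ge2$ and set $Q=[-R,R]^n$. In this section, $r$ ranges over
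the numbers $K^{-j}$ ($j\ge0$), and the constants in $\calO(\cdot)$ are independent of
$r$. Divide $Q$ into a grid of closed cubes of side $r$, called $r$-cubes, and let
$N(a,r)$ be the number of those that meet
\[
Z(a,r)=\{x\in Q\mid\|\nabla f(x)-a\|\le r^p\}.
\]
If $P_C$ is the Taylor polynomial of degree $p$ of $f$ at the centre of an $r$-cube $C$,
then
\begin{equation}\label{taylor}
|f-P_C|\le\kappa_Tr^{p+1}\quad\text{and}\quad
\|\nabla f-\nabla P_C\|\le\kappa_Tr^p\quad\text{on }C,
\end{equation}
where $\kappa_T$ depends only on $f$, $n$ and $p$.

Consider a run on $f_a$ contained in $Q$, and its successful iterations with
$r/K<\kappa\|s_k\|\le r$. By (\ref{std}), the corresponding points $x_{k+1}$ lie in
$Z(a,r)$, and the values of $f_a$ at any two of them differ by at least
$\kappa^{-1}(r/\kappa K)^{p+1}$. On the other hand, (\ref{taylor}) and (Y), applied to
$P_C(x)-a^Tx$, show that $f_a(Z(a,r)\cap C)$ is covered by $\calO(1)$ intervals of length
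$\calO(r^{p+1})$. Each $r$-cube thus contains $\calO(1)$ of these points, and there are
$\calO(N(a,r))$ such iterations. Only finitely many successful iterations have
$\kappa\|s_k\|>1$, since $f_a$ is bounded on $Q$. Summing over the scales and using
(\ref{count}), we obtain that, for $\beta>0$,
\begin{equation}\label{cover}
N(a,r)=\calO(r^{-\beta})\quad\Longrightarrow\quad
\text{every run on $f_a$ contained in $Q$ has slowness at most $\beta$.}
\end{equation}
The choice $\beta=n$ is always valid, so $\calS_q(f,b)$ is empty if $b>\min[n,p+1]$.

Suppose now that $0<b\le\min[n,p+1]$, set $\ell=\lceil b\rceil$ and fix
$\beta\in(\ell-1,b)$. Call an $(n-\ell)$-dimensional face of an $(r/K)$-cube
\emph{active} for $a$ if it contains a point where
$\|\nabla f-a\|\le(1+2\kappa_T)r^p$, and let $M(a,r)$ be the number of active faces. We
claim that
\begin{equation}\label{rec}
N(a,r/K)\le\kappa_1K^{\ell-1}N(a,r)+(2K)^nM(a,r),
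\end{equation}
where $\kappa_1$ depends on $n$ and $p$ only.

Indeed, at most $2^nM(a,r)$ of the $r$-cubes contain an active face, and each has $K^n$
subcubes. This accounts for the last term. Let $C$ be any other $r$-cube meeting
$Z(a,r)$, and define
\[
Y=\{x\in C\mid\|\nabla P_C(x)-a\|\le(1+\kappa_T)r^p\}.
\]
By (\ref{taylor}), $Y$ contains $Z(a,r/K)\cap C$ and meets no face of dimension $n-\ell$
or less of a subcube of $C$. For every subcube meeting $Y$, select a face $F$ of least
dimension among those that meet $Y$ (possibly the subcube itself). Its codimension is at
most $\ell-1$. The compact set $Y\cap F$ lies in the relative interior of $F$, and
therefore contains a connected component of the intersection of $Y$ with the affine hull
of $F$. By (M), the number of selected faces having a given affine hull is bounded in
terms of $n$ and $p$. There are at most $2^n(K+1)^{\ell-1}$ possible hulls, and a face
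belongs to at most $2^n$ subcubes. This proves (\ref{rec}).

Because $\beta>\ell-1$, we may choose $K$ such that
$\kappa_1K^{\ell-1}\le\frac12K^\beta$. Let
\[
E_r=\{a\in\R^n\mid M(a,r)>r^{-\beta}\}.
\]
If $a\notin E_r$, then (\ref{rec}) gives
$(r/K)^\beta N(a,r/K)\le\frac12r^\beta N(a,r)+(2K)^n$. Thus $N(a,r)=\calO(r^{-\beta})$
unless $a$ belongs to the set $E$ of points lying in infinitely many $E_r$.

It remains to measure $E$. There are $\calO(r^{-n})$ faces of dimension $n-\ell$, and
each is covered by $\calO(r^{-(p-1)(n-\ell)})$ balls of radius $r^p$. Since $\nabla f$ is
Lipschitz on $Q$, the tilts for which a given face is active are covered by as many balls
of radius $\calO(r^p)$. Let $\Sigma$ be a maximal $r^p$-separated subset of $E_r$.
Counting the pairs formed by a point of $\Sigma$ and a face active for it gives
\[
|\Sigma|\,r^{-\beta}=\calO\big(r^{-n-(p-1)(n-\ell)}\big).
\]
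Hence $E_r$ is covered by $\calO((r^p)^{-d(\beta)})$ balls of radius $r^p$, where
$d(\beta)=n-\ell+(\ell-\beta)/p$. For $d>d(\beta)$, the series
$\sum_r(r^p)^{d-d(\beta)}$ converges, so the $d$-dimensional Hausdorff measure of $E$ is
zero. By (\ref{cover}), $\calS_q(f,b)$ lies in the union of the sets $E$ obtained for
$R=1,2,\ldots$, and so has dimension at most $d(\beta)$. Letting $\beta$ increase to $b$,
we have proved the following result.

\lthm{upper-t}{Let $f\in\calF_n$, $q\in\{1,2\}$ and $b>0$. If $b>\min[n,p+1]$, then
$\calS_q(f,b)$ is empty. Otherwise $\dimH\calS_q(f,b)\le d(b)$.}

\section{The example}\label{example-s}

Given $0<b\le\min[n,p+1]$, we now construct one function and one starting point for which
a set of tilts of dimension $d(b)$ produces slowness $b$. Multiplying the objective and
all the $\sigma_k$ by the same positive constant does not change the iterates, so we may
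assume that $\sigma_0=2\,p!$. We keep $\sigma_k=\sigma_0$, and verify later that this is
allowed. The regularization term is then
\[
\omega(s)=\frac{2}{p+1}\|s\|^{p+1}.
\]
Let $\ell=\lceil b\rceil$, write $x=(z,y)\in\R^\ell\times\R^{n-\ell}$, and let
$e_1,\ldots,e_\ell$ be the coordinate vectors of $\R^\ell$. The function and the tilts
will have the form
\begin{equation}\label{form}
f(z,y)=g(z)+\tfrac12\|y\|^2,\qquad a=(\tau e_1,a'),
\end{equation}
with $\tau$ in a Cantor set and $a'$ in a ball ($y$ and $a'$ are absent if $\ell=n$). The
iterates will alternately follow a long folded path with tiny steps and move to a smaller
region determined by the next digits of $\tau$. In this section, the constants in
$\calO(\cdot)$ depend on $n$, $p$ and $b$ only.

\subsection{Relays and switches}

For a function $\psi$ that is smooth near the origin of $\R^\ell$, consider the model
\begin{equation}\label{local}
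m_\psi(s;z,\theta,t)=T_{\psi,p}(z,s)-\theta e_1^Ts
+\frac{2}{p+1}\big(\|s\|^2+t^2\big)^{\frac{p+1}{2}},
\end{equation}
in which $\theta$ will account for the tilt and $t\ge0$ for the step in $y$. For a unit
vector $e$, define $\omega_e(z)=(-1)^{p+1}\omega(z-e)$ and the \emph{relay}
\[
\psi_e(z)=-e^Tz-\tfrac12\|z\|^2+\omega_e(z)-T_{\omega_e,p}(0,z).
\]
It is $C^\infty$ for $\|z\|<1$, with $\nabla\psi_e(0)=-e$ and $\nabla^2\psi_e(0)=-I$. We
show that there are constants $\zeta,C_0>0$ such that, if $\|z\|,|\theta|,t\le\zeta$,
every global minimizer $s$ of (\ref{local}) with $\psi=\psi_e$ satisfies
\begin{equation}\label{relay}
\|z+s-e\|\le C_0(|\theta|+t)\quad\text{and}\quad
\sign(\theta)\,e_1^T(z+s-e)\ge-C_0t .
\end{equation}
The right-hand sides do not involve $z$, which will prevent errors from accumulating.

For $(z,\theta,t)=0$, the model is $-e^Ts-\frac12\|s\|^2+\omega(s)$. Its global minimizers
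are positive multiples $\lambda e$ with $2\lambda^p=\lambda+1$, so $e$ is the only one.
The Hessian there is $I+2(p-1)ee^T$, which is positive definite. The models are uniformly
coercive for small parameters, so their global minimizers tend to $e$ as the parameters
tend to zero. By the implicit function theorem, the global minimizer is then the unique
critical point near $e$, and is a smooth function $s(z,\theta,t)$. Compactness of the unit
sphere makes these statements uniform in $e$.

For $u\ne0$ and $\lambda>-1$, we have
$\nabla\omega((1+\lambda)u)=(1+\lambda)^p\nabla\omega(u)$. Truncating at degree $p-1$ in
$\lambda$ gives the polynomial identity
\[
\nabla_sT_{\omega,p}(u,\lambda u)=[(1+\lambda)^p-\lambda^p]\,\nabla\omega(u).
\]
Now $\psi_e=P+\omega_e$, where $P$ is a polynomial of degree at most $p$. Taking $u=z-e$
and $\lambda=-1$, we find that
\[
\nabla_sm_{\psi_e}(e-z;z,0,0)=\nabla P(e)+\nabla\omega(u)+\nabla\omega(-u)=\nabla P(e).
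\]
This vector is independent of $z$ and vanishes for $z=0$. Hence $s(z,0,0)=e-z$, and the
first part of (\ref{relay}) follows from the smoothness of $s$. Adding the two inequalities
that express the optimality of $s(z,\theta,0)$ and $s(z,0,0)$ gives
$\theta\,e_1^T[s(z,\theta,0)-s(z,0,0)]\ge0$. Smoothness in $t$ then yields the second part.

Our other local function is the \emph{switch} $\psi_0(z)=-(e_1^Tz)^2$. Up to a constant,
its model is
\[
-\mu\,e_1^Ts-(e_1^Ts)^2+\frac{2}{p+1}\big(\|s\|^2+t^2\big)^{\frac{p+1}{2}},
\quad\text{where }\mu=\theta+2e_1^Tz .
\]
If $\mu\neq0$, a global minimizer has the form $s=\lambda\sign(\mu)e_1$, with $\lambda>0$
and $(\lambda^2+t^2)^{(p-1)/2}=1+|\mu|/(2\lambda)$. This implies that
$1-t\le\lambda\le1+|\mu|$, and thus that
\begin{equation}\label{switch}
\|s-\sign(\mu)e_1\|\le|\mu|+t .
\end{equation}

\subsection{A folded path}\label{fold-s}

We next construct, for every large integer $J$, a path $\pi_0=0,\pi_1,\ldots,\pi_N=e_1$ in
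$\R^\ell$ with steps of length $h=2^{-J(J+2)}$, such that
\begin{equation}\label{fold}
\log_2N=\ell J^2+\calO(J)\quad\text{and}\quad
|i-i'|\,h^{p+1}=\calO\big(\|\pi_i-\pi_{i'}\|^{p+1}\big)\ \text{ for all }i,i'.
\end{equation}
With a segment $[v,v']$ we associate the double cone
\[
\calC[v,v']=\big\{v+\lambda(v'-v)+u\ \big|\ \lambda\in[0,1],\ u\perp v'-v,\
\|u\|\le\tfrac14\min[\lambda,1-\lambda]\,\|v'-v\|\big\}.
\]
The cones of two distinct edges of a cubic lattice meet at most at a common endpoint. If
the edges have no common endpoint, the distance between their cones is at least $\frac34$
of the mesh size.

Let $K=2^J$, and define a self-avoiding path $\Gamma$ in $K^{-1}\Z^\ell$ as follows. It
runs along the first axis from $0$ to $\frac14e_1$. It then visits all lattice points of
the box $[\frac14,\frac34)\times[0,\frac1{32\ell}]^{\ell-1}$, traversing the $K/2$
cross-sections by a fixed zigzag that starts on the axis, alternately forwards and
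backwards. As $K/2$ is even, it ends on the axis, which it then follows to $e_1$. The
number $N_\Gamma$ of its edges lies between $\frac12(32\ell)^{1-\ell}K^\ell$ and $K^\ell$.
For large $K$, the cones of all its edges lie in $\calC[0,e_1]$.

Starting from $[0,e_1]$ (generation $0$), we obtain generation $\nu+1$ by replacing every
edge of generation $\nu$ by a scaled copy of $\Gamma$, oriented by a signed permutation of
the coordinates. Everything descending from an edge lies in the cone of that edge. By
induction, generation $\nu$ is therefore a self-avoiding path in $K^{-\nu}\Z^\ell$. We stop
at generation $J$ and cut each edge into $K^2$ steps of length $h$. The resulting path lies
in $\calC[0,e_1]$ and has $N=N_\Gamma^JK^2$ steps, which gives the first part of
(\ref{fold}).

For the second part, let $i\neq i'$ and choose edges of generation $J$ containing $\pi_i$
and $\pi_{i'}$. If they are equal or consecutive, then
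$|i-i'|h\le\sqrt2\,\|\pi_i-\pi_{i'}\|$, which suffices. Otherwise, let $\nu<J$ be the last
generation in which their ancestors are equal or consecutive. Then
$\|\pi_i-\pi_{i'}\|\ge\frac34K^{-\nu-1}$ and, because $\ell\le p+1$,
\[
|i-i'|\,h^{p+1}\le2K^{\ell(J-\nu)+2}K^{-(p+1)(J+2)}\le2K^{-(p+1)\nu-2p}\le2K^{-(p+1)(\nu+1)}.
\]
This proves (\ref{fold}).

\subsection{A tree of stations}

Set $J_j=\lceil\alpha j\rceil$ with $\alpha=\sqrt{b/(2(\ell-b))}$ if $b<\ell$, and
$J_j=j^2$ if $b=\ell$. With $D=2^{\ell+3}$, define
\[
u_0=1,\qquad u_j=\frac{u_{j-1}}{D^22^j},\qquad h_j=2^{-J_j(J_j+2)}u_j,\qquad
w_j=\frac{h_j^p}{j}.
\]
We consider levels $j\ge j_0$, where $j_0$ is a large integer, and denote by $N_j$ the
number of steps of the folded path for $J=J_j$. Since
$\log_2(1/h_j)=\frac12j^2+J_j^2+\calO(j+J_j)$, we obtain from (\ref{fold}) that, as
$j\to\infty$,
\begin{equation}\label{scales}
N_j=h_j^{-b+o(1)},\qquad h_{j+1}=h_j^{1+o(1)},\qquad w_j=h_j^{p+o(1)}.
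\end{equation}

We now define a rooted tree whose nodes, called \emph{stations}, are points of $\R^\ell$
grouped in \emph{blocks}. We describe a block $B$ of level $j$ and origin $o_B$ in the
coordinates $(z-o_B)/u_j$, writing $h=h_j/u_j$. It begins with a \emph{chain}, which
consists, in this order, of
\begin{itemize}
\item the points $-\lambda e_1$ for $\lambda=D^22^j,\,D^22^{j-1},\ldots,2h,\,h$;
\item the folded path from $0$ to $e_1$ for $J=J_j$;
\item the points $(1+\lambda)e_1$ for $\lambda=h,\,2h,\,4h,\ldots,1$.
\end{itemize}
The chain is followed by a \emph{selector}. For $i\in\{1,\ldots,\ell\}$ and
$\xi\in\{0,\ldots,2^j-1\}^\ell$ with $\xi_{i+1}=\cdots=\xi_\ell=0$, the selector has a
switch station at
\[
c_i(\xi)=D\xi+(3i+2)e_1 .
\]
The successor of the last chain station $2e_1$ is $c_1(0)$. The successors of $c_i(\xi)$
are two further stations:
\begin{itemize}
\item $c_i(\xi)+e_1$, present only if $\xi_i<2^j-1$, whose successor is $c_i(\xi+e_i)$;
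\item $c_i(\xi)-e_1$, whose successor is $c_{i+1}(\xi)$ if $i<\ell$. If $i=\ell$, its
successor is the first station of a \emph{child} block $B_\xi$ of level $j+1$ with origin
$D\xi+(3\ell+7)e_1$.
\end{itemize}
The tree starts with one block of level $j_0$ and origin $0$. All stations other than
switches are called relays.

Since $D\ge3\ell+10$, the balls of radius $3u_j$ around the origins of the children of $B$
are disjoint, are at distance at least $u_j$ from the stations of $B$, and lie in the ball
of radius $u_{j-1}$ around $o_B$. This last ball thus contains $B$ and all its descendants.

Let $r_v$ be the distance from a station $v$ to its successor(s). At level $j$, we have
$h_j\le r_v\le u_{j-1}$, with $r_v=u_j$ for switches and $r_v\le(D+1)u_j$ outside the first
part of the chain. The values of $r_v$ at consecutive stations differ by a factor of at most
$D+1$. Let $V(v)$ be the sum of $r_{v'}^{p+1}$ over the strict ancestors $v'$ of $v$. We
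verify that, for distinct stations,
\begin{equation}\label{compat}
r_v+r_{v'}=\calO(\|v-v'\|)\quad\text{and}\quad|V(v)-V(v')|=\calO(\|v-v'\|^{p+1}).
\end{equation}
Let $B$, of level $j$, be the deepest block which, together with its descendants, contains
both stations. There are three cases.

Suppose first that both are in the chain of $B$, with $v$ before $v'$. Cut the part of the
chain between them at $0$ and $e_1$. The folded path lies in the slab $0\le e_1^Tz\le1$, so
each of the (at most three) pieces has its endpoints at distance at most $\|v-v'\|$. The
second bound in (\ref{compat}) then follows from (\ref{fold}) on the folded piece, and from
$\sum r^{p+1}\le(\sum r)^{p+1}$ on the straight ones. It implies the first bound, because the
sum $V(v')-V(v)$ includes the terms of $v$ and of the predecessor of $v'$.

In particular, along any branch, $V$ increases by $\calO(u_{j-1}^{p+1})$ in a chain of level
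$j$ and by $\calO(2^ju_j^{p+1})$ in the selector. Summing over the levels, $V$ varies by
$\calO(u_j^{p+1})$ over $B_\xi$ and its descendants. Let \emph{cell} $\xi$ consist of these
stations and of the stations $c_i(\xi)$ and $c_i(\xi)\pm e_1$, and add the last chain station
$v_*$ to cell $0$. Reaching cell $\xi$ from $v_*$ requires $\xi_i$ identical advances in
direction $e_i$ for each $i$, and $\calO(1)$ other moves. Every $v$ in cell $\xi$ therefore
satisfies $r_v=\calO(u_j)$ and
\[
V(v)=V(v_*)+u_j^{p+1}\Big(\sum_{i=1}^\ell\big(1+\|De_i-e_1\|^{p+1}\big)\xi_i+\calO(1)\Big).
\]
Suppose now that $v$ and $v'$ lie in cells $\xi$ and $\xi'$, possibly equal. By the choice of
$B$, we have $\|v-v'\|\ge u_j\max[1,D\|\xi-\xi'\|-\calO(1)]$, and (\ref{compat}) follows.

Finally, if $v\neq v_*$ is in the chain and $v'$ is not, then $\|v-v_*\|\le\|v-v'\|$, because
the first coordinate of $v'$ is at least $4$. Hence $\|v'-v_*\|\le2\|v-v'\|$, and
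(\ref{compat}) follows from the two previous cases.

\subsection{The tilts}

We attach to each block $B$ of level $j$ an interval $I_B=[\tau_B,\tau_B+w_j]$, with
$\tau_B=0$ for the first block. Divide $I_B$ into $2^{j\ell}$ slots of length
$\Delta_j=2^{-j\ell}w_j$. We have
\begin{equation}\label{slots}
w_{j+1}\le\tfrac13\Delta_j .
\end{equation}
If $\ell\le2$, this follows from $h_{j+1}/h_j\le D^{-2}2^{-j}$ and $p\ge2$. If $\ell\ge3$,
then $b>2$, so that $J_{j+1}>J_j\ge j$ and $h_{j+1}/h_j\le D^{-2}2^{-3j}$, which suffices
because $3p\ge\ell$. Let $\iota(\xi)=\sum_i\xi_i2^{j(\ell-i)}$ be the lexicographic rank of
$\xi$, and set
\[
\tau_{B_\xi}=\tau_B+\big(\iota(\xi)+\tfrac13\big)\Delta_j .
\]
By (\ref{slots}), $I_{B_\xi}$ lies in the middle third of its slot. Let $\calT$ be the compact
set of points that belong to an interval $I_B$ of every level.

There are $2^{\ell j^2(1+o(1))/2}=w_j^{-(\ell-b)/p+o(1)}$ intervals of level $j$, with gaps
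larger than $w_j$ between them. Consider the probability measure on $\calT$ that gives them
equal mass. A set whose diameter lies in $[w_{j+1},w_j]$ meets at most one of them. By
(\ref{scales}), its mass is at most its diameter to the power $(\ell-b)/p-o(1)$. The mass
distribution principle \cite[Chapter~4]{Falc03} then gives
\begin{equation}\label{dimT}
\dimH\calT\ge\frac{\ell-b}{p}.
\end{equation}

We also give each station $v$ of $B$ a \emph{threshold} $\tau_v\in I_B$. The switch
$c_i(\xi)$ and its predecessor both receive
$\tau_B+(\iota(\xi)+2^{j(\ell-i)})\Delta_j$, and all other stations receive $\tau_B$. If
$\tau\in\calT\cap I_B$, then
\begin{equation}\label{thresh}
|\tau-\tau_v|\le w_j\le\frac{r_v^p}{j_0}\ \text{ for all $v$ in $B$},\qquad
|\tau-\tau_v|\ge w_{j+1}\ \text{ if $v$ is a switch of $B$}.
\end{equation}
Suppose that $\tau\in I_{B_{\xi^*}}$, and that $\xi$ agrees with $\xi^*$ in its first $i-1$
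components. Then $\tau$ exceeds the threshold of $c_i(\xi)$ exactly when $\xi_i^*>\xi_i$.
Leaving every switch $v$ in the direction $\sign(\tau-\tau_v)e_1$ therefore defines, for each
$\tau\in\calT$, an infinite branch $v_0,v_1,\ldots$ that starts at the root and passes through
the blocks whose intervals contain $\tau$.

\subsection{The function}

By (\ref{compat}), there is a $\delta\in(0,\frac1{4D}]$, independent of $j_0$, such that
$3\delta(r_v+r_{v'})\le\frac12\|v-v'\|$ for distinct stations. The closed balls $U_v$ of centre
$v$ and radius $3\delta r_v$ then satisfy $\operatorname{dist}(U_v,U_{v'})\ge\frac12\|v-v'\|$.
By (\ref{compat}) again, the function equal to $V(v)$ on $U_v$ satisfies the inequality in (W)
on the union of these balls, and by continuity on its closure. Let $W\in\calF_\ell$ be a
bounded extension.

Let $\chi:\R^\ell\to[0,1]$ be a fixed $C^\infty$ function equal to one for $\|z\|\le2$ and to
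zero for $\|z\|\ge3$, and define
\[
\Phi(z)=\sum_{j\ge j_0}\ \sum_{B\text{ of level }j}\ \sum_\xi\,
(\tau_{B_\xi}-\tau_B)\,e_1^T(z-o_{B_\xi})\,\chi\Big(\frac{z-o_{B_\xi}}{u_j}\Big).
\]
For a given $j$, the terms have disjoint supports, and their derivatives of order at most $p+1$
are $\calO(w_ju_j^{-p})=\calO(2^{-J_j})$. Hence $\Phi$ is a bounded function in $\calF_\ell$.

If $v$ is a station of a block $B$ of level $j$, then $U_v$ lies within $2u_{j-1}$ of $o_B$.
Moreover, $U_v$ avoids the supports of the cut-offs centred at the children of $B$. Indeed, $U_v$
lies in the half-space $e_1^T(z-o_B)\le0$ if $v$ is in the first part of the chain, and has
radius less than $u_j$ otherwise. On $U_v$, the cut-offs centred at $B$ and at its ancestors are
thus equal to one and all others vanish. Consequently, $\Phi$ coincides on all the balls $U_v$
of $B$ with one affine function $\Phi_B$, whose gradient is $\tau_Be_1$.

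For a station $v$ of $B$, let $\psi^v=\psi_0$ if $v$ is a switch, and $\psi^v=\psi_e$ if $v$ is a
relay with successor $v+r_ve$. Set
\[
G_v(z)=\chi\Big(\frac{z-v}{\delta r_v}\Big)
\Big[r_v^{p+1}\psi^v\Big(\frac{z-v}{r_v}\Big)+(\tau_v-\tau_B)\,e_1^T(z-v)\Big].
\]
This is a smooth function supported in $U_v$, whose derivatives of order $i\le p+1$ are
$\calO(r_v^{p+1-i})$. The supports are disjoint, and only finitely many $r_v$ exceed any given
positive number. Thus $\sum_vG_v$ converges uniformly with its derivatives up to order $p$, and
the $p$-th derivatives of the partial sums have a common Lipschitz constant. We finally define
\[
g(z)=\Phi(z)-\Lambda W(z)+\sum_vG_v(z)+(1-\chi(z))\|z\|^2,
\]
where the constant $\Lambda>0$ is chosen below. The function $f$ of (\ref{form}) belongs to
$\calF_n$, and all its tilts have bounded level sets. For $\|z-v\|\le2\delta r_v$, we have
\begin{equation}\label{normal}
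g(z)-\tau e_1^Tz=\text{const}+r_v^{p+1}\big[\psi^v(\hat z)-\theta_ve_1^T\hat z\big],
\quad\text{where }\hat z=\frac{z-v}{r_v},\ \ \theta_v=\frac{\tau-\tau_v}{r_v^p}.
\end{equation}

\subsection{The iterates}

Let $\tau\in\calT$, let $v_0,v_1,\ldots$ be its branch, and denote by $j(k)$ the level of $v_k$.
If $j(k)=j>j_0$, then $k\ge N_{j-1}$. This grows faster than any power of $j$, while
$\log(1/w_{j+1})=\calO(j^4)$. There is therefore a $\delta'>0$, independent of $\tau$, such that
\begin{equation}\label{deltap}
2^{-k}\delta'\le w_{j(k)+1}\quad\text{for all }k .
\end{equation}
We define
\[
\calA=\{(\tau e_1,a')\mid\tau\in\calT,\ \|a'\|\le\delta'\}\quad\text{and}\quad x_0=(v_0,0).
\]
By (\ref{dimT}) and the product inequality \cite[Chapter~7]{Falc03}, $\dimH\calA\ge d(b)$.

Let $a\in\calA$, apply the algorithm to $f_a$, and write $x_k=(z_k,y_k)$ and $t_k=\|y_k-a'\|$. Set
$C_1=2C_0(D+1)$ and $C_2=(D+1)(3C_1+2)$. We prove by induction that, if $j_0$ and $\Lambda$ are
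large enough, then
\begin{equation}\label{track}
\|z_k-v_k\|\le\frac{C_2}{j_0}\,r_{v_k},\qquad t_k\le2^{-k}\delta',\qquad
\rho_i\ge1\ \text{ for }i<k .
\end{equation}
We require in particular that $C_2/j_0\le\min[\delta,\zeta]$. The case $k=0$ is clear.

Suppose that (\ref{track}) holds up to index $k$. Write $v=v_k$, $r=r_v$, $j=j(k)$ and
$\hat z=(z_k-v)/r$, and let $s_k=(s^z,s^y)$ be any global minimizer of $m_k$. Stationarity with
respect to $s^y$ gives
\begin{equation}\label{ystep}
s^y=-\frac{y_k-a'}{1+2\|s_k\|^{p-1}},
\end{equation}
so that $t=\|s^y\|/r\le t_k/r\le1/j_0$ by (\ref{deltap}). We also have $|\theta_v|\le1/j_0$ by
(\ref{thresh}). Keeping $s^y$ fixed and using (\ref{normal}), we see that $s^z/r$ is a global
minimizer of $m_{\psi^v}(\,\cdot\,;\hat z,\theta_v,t)$.

If $v$ is a relay, (\ref{relay}) gives
\begin{equation}\label{afterrelay}
\|z_k+s^z-v_{k+1}\|\le\frac{2C_0}{j_0}\,r\le\frac{C_1}{j_0}\,r_{v_{k+1}} .
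\end{equation}
If $v$ is a switch, then $r=u_j$, and $v_{k-1}$ is a relay of the same block with the same
threshold. Applying (\ref{afterrelay}) and (\ref{relay}) at iteration $k-1$ gives
$\|\hat z\|\le C_1/j_0$ and
\[
\sign(\tau-\tau_v)\,e_1^T(z_k-v)\ge-C_0t_{k-1}\ge-C_0w_{j+1}.
\]
By (\ref{thresh}), the number $\mu=\theta_v+2e_1^T\hat z$ then satisfies, for large $j_0$,
\begin{equation}\label{mu}
\sign(\tau-\tau_v)\,\mu\ge\frac{w_{j+1}}{u_j^p}\big(1-2C_0u_j^{p-1}\big)\ge\frac{w_{j+1}}{2u_j^p}.
\end{equation}
Hence $v_{k+1}=v+r\sign(\mu)e_1$, and (\ref{switch}) yields
\[
\|z_k+s^z-v_{k+1}\|\le r\big(\|\hat z\|+|\mu|+t\big)\le\frac{3C_1+2}{j_0}\,r
\le\frac{C_2}{j_0}\,r_{v_{k+1}} .
\]
In both cases $\|s_k\|\le2r\le\frac12$ for large $j_0$, so (\ref{ystep}) gives
$\|y_k+s^y-a'\|\le\frac12t_k$.

It remains to check that $\rho_k\ge1$. The variable $y$ contributes equally to the achieved and
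predicted decreases. By (\ref{normal}), the contribution of $z$ to the predicted decrease is
$\calO(r^{p+1})$, independently of $\Lambda$. Between $z_k$ and $z_k+s^z$, the term $-\Lambda W$
decreases by exactly $\Lambda r^{p+1}$, while $\sum G_v$ changes by $\calO(r^{p+1})$. If $B$ is
the block of $v$, then $\Phi_B(z)-\tau e_1^Tz$ changes by at most $2w_jr\le2r^{p+1}$. If the step
enters a child $B_\xi$, replacing $\Phi_B$ by $\Phi_{B_\xi}$ adds at most $2w_ju_j\le2r^{p+1}$. A
large enough $\Lambda$, independent of $k$ and $a$, thus makes the achieved decrease at least as
large as the predicted one, which is positive. This proves (\ref{track}), and justifies the choice
$\sigma_k=\sigma_0$.

We can now count the iterations. If $v_k$ is a relay and $r=r_{v_k}$, then (\ref{normal}),
(\ref{track}) and $t_k\le r^p$ give, for large $j_0$,
\[
\tfrac12r^p\le\|\nabla f_a(x_k)\|\le3r^p\quad\text{and}\quad
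\tfrac12r^{p-1}\le\lambda^-_{f_a}(x_k)\le2r^{p-1}.
\]
If $v_k$ is a switch of level $j$, then $\|\nabla f_a(x_k)\|\ge u_j^p|\mu|\ge\frac12w_{j+1}$ by
(\ref{mu}), and $\lambda^-_{f_a}(x_k)=2u_j^{p-1}$. Define
\[
\epsilon_j^-=\begin{cases}\frac12w_{j+1}&\text{if }q=1,\\[2pt]
\frac12h_j^{p-1}&\text{if }q=2,\end{cases}
\qquad\text{and}\qquad\epsilon_j^+=8h_j^{p+1-q}.
\]
By (\ref{phi}), if $\epsilon<\epsilon_j^-$, no iterate of level at most $j$ is
$\epsilon$-approximate critical of order $q$, and so $k_q(\epsilon)\ge N_j$. If
$\epsilon\ge\epsilon_j^+$, all the iterates on the folded path of level $j$ are, and so
\[
k_q(\epsilon)\le\sum_{i=j_0}^j\big(N_i+\calO(2^i+J_i^2)\big)=h_j^{-b+o(1)} .
\]
Apply the first bound with the largest admissible $j$, and the second with the smallest. By
(\ref{scales}), both choices satisfy $\epsilon=h_j^{p+1-q+o(1)}$ as $\epsilon\to0$, and hence
$k_q(\epsilon)=\epsilon^{-b/(p+1-q)+o(1)}$. The run is bounded, so $\calA\subseteq\calS_q(f,b)$,
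and Theorem~\ref{upper-t} gives $\dimH\calA\le d(b)$. We have established the following result.

\lthm{lower-t}{Let $0<b\le\min[n,p+1]$, and let the parameters of the algorithm be given. There
exist a function $f\in\calF_n$ whose tilts all have bounded level sets, a point $x_0$, and a compact
set $\calA\subset\R^n$ with $\dimH\calA=d(b)$, such that the following holds for every $a\in\calA$.
The \ARp\ algorithm applied to $f_a$ from $x_0$ with $\sigma_k=\sigma_0$ has $\rho_k\ge1$ for all
$k$, and
\[
k_q(\epsilon)=\epsilon^{-\frac{b}{p+1-q}+o(1)}\quad\text{as }\epsilon\to0,
\quad\text{for both $q=1$ and $q=2$.}
\]}

\section{Discussion}\label{disc-s}

Together, Theorems~\ref{upper-t} and \ref{lower-t} show that
\inbox{\emph{for $p\ge2$, $q\in\{1,2\}$ and $0<b\le\min[n,p+1]$,}
\[
\max_{f\in\calF_n}\ \dimH\calS_q(f,b)=n-\lceil b\rceil+\frac{\lceil b\rceil-b}{p}.
\]}
\noindent
The formula does not depend on the details of how slow convergence is defined. The upper bound allows
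the starting point to vary with $a$, and only assumes slow convergence along a sequence of accuracies.
The example uses a single starting point and is slow at all small accuracies. Its constant
regularization parameter is the only one permitted by Step~3 when $\sigma_0=\sigma_{\min}$. For
$b=p+1$, the term $o(1)$ cannot be removed, because of \cite{GST24}.

For cubic regularization, $q=1$ and $n\ge3$, the tilts with complexity exponent at least $\beta$ have
maximal dimension
\[
n-\tfrac12-\beta\ \text{ if }0<\beta\le\tfrac12,\qquad
n-1-\beta\ \text{ if }\tfrac12<\beta\le1,\qquad
n-\tfrac32-\beta\ \text{ if }1<\beta\le\tfrac32 .
\]
The worst-case exponents of \cite{Toin24}, namely $3/2$ for $q=1$ and $3$ for $q=2$, can therefore
persist on a set of tilts of codimension three, but not of smaller codimension. For general $p$, this
codimension is $p+1$. The dimension drops by $1-1/p$ each time $b$ passes an integer. Informally,
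(\ref{rec}) says that a slowness above $\ell-1$ needs a gradient that is nearly constant in $\ell$
directions, and each such direction reduces the range of the gradient.

Boundedness of the run is a mild requirement, but it cannot be dropped. The tilts for which $f_a$ is
bounded below form a convex set, in whose interior $f_a$ is coercive and all runs are bounded. On its
boundary, the formula can fail. For instance, if $g$ is the univariate example for cubic regularization
in \cite{CGT10}, whose iterates diverge and whose slowness may be chosen arbitrarily close to $3$, then
$g(z)+\frac12\|y\|^2$ is just as slow for the whole hyperplane of tilts $(0,a')$ when $y_0=a'$.

The upper bound has two direct extensions. It uses the algorithm only through (\ref{succ}) and
(\ref{std}), and so covers inexact variants satisfying these inequalities. It also applies to the larger
families $f(x)+\sum_{i=1}^\nu\vartheta_ig_i(x)-a^Tx$ with $g_i\in\calF_n$. For $\vartheta$ in a bounded
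set, $\kappa_T$ and the Lipschitz constant of the gradient on $Q$ are uniform. The pairs $(\vartheta,a)$
for which a given face is active are then covered by $\calO(r^{-p\nu-(p-1)(n-\ell)})$ balls of radius
$r^p$, and the rest of Section~\ref{upper-s} is unchanged. The slow members of any such family thus have
codimension at least $n-d(b)$. We have proved that this is attained for the family of linear
perturbations only, and the exact codimension when quadratic perturbations are also allowed is left open.

\end{document}
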